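# One Neuron Suffices: A Short Proof of CoLA's Strict Advantage via Neuron Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

CoLA (Liu et al., 2025) replaces a low-rank layer $BAX$ with an auto-encoder $B\sigma(AX)$. Its main theorem gives a condition on the data under which the auto-encoder has strictly smaller approximation error. The existing proof solves the linear problem exactly, using the Eckart–Young–Mirsky theorem. We show that this step is unnecessary. Starting from any linear layer, we **exchange one neuron** for a nonlinear one and compare the two errors by expanding a square. The proof uses no auxiliary lemma and no theorem on low-rank approximation. It gives the full result under a **weaker condition that does not depend on the rank**. We also shorten the proofs of the other three theoretical results of CoLA and remove one term from its recovery bound.

## 1 Introduction

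Low-rank layers make large language models cheaper to train, but they restrict what each layer can express. Liu et al. (2025) place an activation between the two factors and call the resulting architecture CoLA. Their main theoretical result (Theorem 3.3) says that this strictly lowers the optimal error when the target is sufficiently aligned with one nonlinear feature.

**Motivation:** The theorem compares two optimal values. To prove it, we need not compute either one. It is enough to improve every linear layer by a fixed amount.

**Limitations of the existing proof:** The only earlier proof we know is the original one. It computes the optimal linear error by identifying three minimization problems, using a pseudoinverse and the Eckart–Young–Mirsky theorem. One can shorten it by keeping only the lower bound on the linear error, but that bound is still the Eckart–Young inequality. The proof also sets one nonlinear neuron against $r$ linear neurons, and leaves the other $r-1$ nonlinear neurons idle.

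**Contributions:** We put those neurons to use, which simplifies the argument.

- We prove the main theorem by **neuron exchange**. The ingredients are a dimension count, the expansion of a square, and the definition of $\sigma'(0)$.
- The same argument weakens the hypothesis. The nonlinear feature has to beat only the best single linear feature, rather than the best $r$ linear features together.
- We prove that nonlinear features leave the row space of the input by differentiating one linear relation among its columns.
- We derive a sharper form of the recovery bound from one projection.

Table 1 compares the proofs. Our results carry the same numbers as those of Liu et al. (2025), and each implies its counterpart.

| Result | Liu et al. (2025) | This paper |
|---|---|---|
| New features (Proposition 3.2) | Kernel vector of minimal support, two cases, a Hessian | One column relation, differentiated twice |
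| **Strict advantage (Theorem 3.3)** | Two lemmas, three minimization problems, a pseudoinverse, Eckart–Young–Mirsky | One rank-one exchange |
| Recovery (Theorem 3.4), deterministic part | Three triangle inequalities and a rank lemma | One projection identity, then norms |

*Table 1: Ingredients of the proofs.*

## 2 Related Work

**Low-Rank Approximation.** The optimal linear error follows from the theorem of Eckart and Young (1936), as in reduced-rank regression (Izenman, 1975). Standard proofs of that theorem use Weyl's inequalities or the maximum principle of Fan (1949). We use none of these results. Our dimension count is the familiar one behind eigenvalue interlacing (Horn and Johnson, 2013, Chapter 4). Projecting noise onto a small subspace, as we do for the recovery bound, is standard in low-rank estimation (e.g., Koltchinskii et al., 2011).

**Nonlinear Bottlenecks.** A smooth neuron with small input weights can imitate a linear neuron. This idea appears in Bourlard and Kamp (1988) and in Kidger and Lyons (2020, Lemma 4.1), whose register model also combines such neurons with one nonlinear neuron per layer. Liu et al. (2025) use the idea for their non-strict inequality, but not for the strict one. Dong et al. (2025) state a strict improvement for a different model, a low-rank adapter with learnable splines.

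**Pointwise Activations.** Wood and Shawe-Taylor (1996), Godfrey et al. (2022) and Pacini et al. (2024) study linear maps that are compatible with an entrywise activation. The functional equation in our proof of Proposition 3.2 is of that kind. Extracting its second derivative at zero follows Liu et al. (2025).

Our contribution is the exchange argument that combines these elementary ideas, together with the rank-independent bound that it yields.

## 3 Neuron Exchange for Low-Rank Auto-Encoders

Fix an input $X\in\mathbb R^{d_{\rm in}\times n}$, a target $Y\in\mathbb R^{d_{\rm out}\times n}$ and an integer $r\ge1$. The activation $\sigma:\mathbb R\to\mathbb R$ acts entrywise. Define

$$
\mathcal E_\sigma(r):=\inf_{A,B}\|Y-B\sigma(AX)\|_F,\qquad
\mathcal E_{\rm id}(r):=\inf_{A,B}\|Y-BAX\|_F,
$$

where $A\in\mathbb R^{r\times d_{\rm in}}$ and $B\in\mathbb R^{d_{\rm out}\times r}$. We write infima so that attainment need not be assumed. A *neuron* is a row of $A$ together with the matching column of $B$.

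We regard row spaces as subspaces of $\mathbb R^n$. Projecting each row of $Y$ onto $\operatorname{row}(X)$ gives $Y_\parallel$, and we put $Y_\perp:=Y-Y_\parallel$. For a nonzero $v\in\mathbb R^n$, put $\hat v:=v/\|v\|$ and $P_{v^\perp}(Y):=Y-Y\hat v\hat v^\top$. The singular values of a matrix $Z$, padded with zeros, are $s_1(Z)\ge s_2(Z)\ge\cdots$. Thus $\|Z\|_2=s_1(Z)$ and $\|Z\|_F^2=\sum_j s_j(Z)^2$. We write $s_{>k}(Z):=\big(\sum_{j>k}s_j(Z)^2\big)^{1/2}$.

### 3.1 A Motivating Example

Take $\sigma(t)=t+t^2$, $r=2$, and

$$
X=\begin{pmatrix}1&-1&0\\0&0&1\end{pmatrix},\qquad
Y=\begin{pmatrix}2&0&0\\0&0&\sqrt2\end{pmatrix}.
$$

The best linear layer uses the features $(1,-1,0)$ and $(0,0,1)$, and has squared error $2$. The nonlinear feature $\sigma(1,-1,0)=(2,0,0)$, used alone, also has squared error $2$. However, if we keep the second linear feature and exchange only the first, the error drops to $0$.

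The comparison is easy because the feature we keep is orthogonal both to the one we remove and to the one we insert. This can always be arranged. Orthogonality to the new feature is a single linear constraint, so it costs at most one dimension.

### 3.2 Theoretical Analysis

All proofs are in Appendix A. The proof of the main result, Theorem 3.3, can be read on its own. We first record that the activation never increases the optimal error.

**Proposition 3.1.** *Every activation with $\sigma(0)=0$ and $\sigma'(0)\ne0$ satisfies $\mathcal E_\sigma(r)\le\mathcal E_{\rm id}(r)$.*

The activation also produces features that no linear layer can produce.

**Proposition 3.2.** *Let the columns of $X$ be nonzero and pairwise distinct, and let $n>\operatorname{rank}(X)$. If $\sigma''(0)$ exists and is nonzero, then $\sigma(u^\top X)\notin\operatorname{row}(X)$ for some $u\in\mathbb R^{d_{\rm in}}$. In particular, this vector is nonzero.*

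The main theorem measures the gain from one nonlinear feature.

**Theorem 3.3.** *Let $\sigma(0)=0$ and $\sigma'(0)\ne0$. Take any $u\in\mathbb R^{d_{\rm in}}$ with $v^\top:=\sigma(u^\top X)\neq0$, and put $\gamma:=\|Y\hat v\|^2-\|Y_\parallel\|_2^2$. Then*

$$
\mathcal E_\sigma(r)^2\le\mathcal E_{\rm id}(r)^2-\gamma. \tag{1}
$$

*In particular, $\mathcal E_\sigma(r)<\mathcal E_{\rm id}(r)$ whenever*

$$
\|P_{v^\perp}(Y)\|_F^2<\|Y_\perp\|_F^2+s_{>r}(Y_\parallel)^2. \tag{2}
$$

The last assertion contains the theorem of Liu et al. (2025). They also assume the hypotheses of Proposition 3.2 and require $v^\top\notin\operatorname{row}(X)$, which forces $v\ne0$.

The condition $\gamma>0$ is strictly weaker than (2). In Section 3.1 we have $\gamma=4-2=2$, and (1) is an equality. Condition (2) fails there for every $v$, since its left side is at least $6-4=2$ and its right side equals $2$.

We finally consider recovery from noisy targets. For $\alpha\in(0,1]$, the *effective rank* $r_\alpha(Y)$ is the least $k$ with $\sum_{j\le k}s_j(Y)^2\ge\alpha\|Y\|_F^2$.

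**Theorem 3.4.** *Let $T=B_{\rm True}\sigma(A_{\rm True}X)$ be the output of a layer with $r$ neurons. Assume $\|Y-T-G\|_2\le\epsilon$, where $G$ has independent $N(0,\nu^2)$ entries. Let $(A^*,B^*)$ attain $\mathcal E_\sigma(r)$, and put $k:=r_\alpha(Y)$. With probability at least $1-e^{-(n+d_{\rm out})}$,*

$$
\|T-B^*\sigma(A^*X)\|_F\le\sqrt{r+k}\,\Big(6\nu\sqrt{n+d_{\rm out}}+\epsilon\Big)+s_{>k}(Y)+\mathcal E_\sigma(r).
$$

The original bound has an unspecified absolute constant in place of $6$, twice the failure probability, and the additional term $\sqrt{r+k}\,s_{k+1}(Y)$.

## 4 Conclusions

The strict advantage of CoLA follows from changing one neuron of an arbitrary linear layer. The other neurons cancel from the comparison, so no theory of optimal low-rank approximation is needed. For the same reason, a nonlinear feature that wins at rank one gives a strict advantage at every rank.

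## 5 Limitations

Our proof of Theorem 3.3 uses $\sigma(0)=0$ and $\sigma'(0)\ne0$. Both are hypotheses of the original theorem, although its original proof does not invoke them. They hold for GELU and Swish, but not for ReLU. Imitating linear neurons may require large output weights. As in the original analysis, the results concern one layer on fixed data and do not say which weights training will find.

## A Proof of Theoretical Results

**Proof of Proposition 3.1.** This is the scaling argument of Liu et al. (2025). By the definition of the derivative, $B\sigma(\tau AX)/(\tau\sigma'(0))\to BAX$ as $\tau\to0$. Hence $\mathcal E_\sigma(r)\le\|Y-BAX\|_F$ for all $A$ and $B$. ∎

**Proof of Proposition 3.2.** Order the columns of $X$ so that $x_1,\dots,x_m$ form a basis of its column space. Then $m<n$, and we write $x_n=\sum_{i\le m}c_ix_i$. Every $z\in\operatorname{row}(X)$ satisfies $z_n=\sum_{i\le m}c_iz_i$.

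Suppose that $\sigma(u^\top X)\in\operatorname{row}(X)$ for all $u$. The numbers $t_i=u^\top x_i$, $i\le m$, can be prescribed freely, so

$$
\sigma\Big(\sum_i c_it_i\Big)=\sum_i c_i\sigma(t_i)\qquad\text{for all }t\in\mathbb R^m.
$$

Replace $t$ by $\tau t$, differentiate twice at $\tau=0$, and divide by $\sigma''(0)$. This gives $(\sum_i c_it_i)^2=\sum_i c_it_i^2$. Comparing coefficients, $c_i^2=c_i$ and $c_ic_j=0$ for $i\ne j$. So $x_n$ is either zero or one of $x_1,\dots,x_m$, a contradiction. ∎

**Proof of Theorem 3.3.** Fix any linear output $M=BAX$.

*Remove one neuron.* Suppose $M\neq0$. The subspace $\operatorname{row}(M)\cap v^\perp$ has codimension at most one in $\operatorname{row}(M)$. So $\operatorname{row}(M)$ has an orthonormal basis $q,q_2,\dots,q_m$, with $m\le r$, in which $q_2,\dots,q_m$ are orthogonal to $v$. The rows of $L:=M-Mqq^\top$ lie in the span of $q_2,\dots,q_m\in\operatorname{row}(X)$. Therefore

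$$
Lq=Lv=0\qquad\text{and}\qquad L=B_0A_0X
$$

for some $A_0,B_0$ with $r-1$ neurons. If $M=0$, take $q=0$ and $L=0$.

*Insert the nonlinear neuron.* By the definition of $\sigma'(0)$,

$$
M':=L+Y\hat v\hat v^\top=\lim_{\tau\to0}\left[\frac{B_0\,\sigma(\tau A_0X)}{\tau\sigma'(0)}+\frac{Y\hat v}{\|v\|}\,\sigma(u^\top X)\right].
$$

The bracket is the output of a $\sigma$-layer with $r$ neurons, so $\mathcal E_\sigma(r)\le\|Y-M'\|_F$.

*Compare the errors.* Expand the squares, using $Lq=Lv=0$:

$$
\begin{aligned}
\|Y-M'\|_F^2&=\|Y-L\|_F^2-\|Y\hat v\|^2,\\
\|Y-M\|_F^2&=\|Y-L\|_F^2-\|Yq\|^2+\|Yq-Mq\|^2.
\end{aligned}
$$

Since $q\in\operatorname{row}(X)$, we have $\|Yq\|=\|Y_\parallel q\|\le\|Y_\parallel\|_2$. Subtracting gives $\mathcal E_\sigma(r)^2\le\|Y-M\|_F^2-\gamma$, and the infimum over $M$ gives (1).

Finally, subtract both sides of (2) from $\|Y\|_F^2$. By Pythagoras, (2) becomes $\|Y\hat v\|^2>\sum_{j\le r}s_j(Y_\parallel)^2$. The first term of this sum is $\|Y_\parallel\|_2^2$, so $\gamma>0$. ∎

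**Discussion.** The threshold in the condition $\|Y\hat v\|>\|Y_\parallel\|_2$ cannot be lowered by any constant factor. Take $X=Y=(1,-1)$, $\sigma(t)=t+t^2$ and $u\ne0$. Then $v^\top=(u+u^2,-u+u^2)\notin\operatorname{row}(X)$, and $\|Y\hat v\|/\|Y_\parallel\|_2=(1+u^2)^{-1/2}$ tends to $1$ as $u\to0$. Yet $\mathcal E_{\rm id}(r)=0$, so no strict improvement is possible.

**Proof of Theorem 3.4.** Let $Y_k$ be the sum of the first $k$ terms of a singular value decomposition of $Y$, so that $\|Y-Y_k\|_F=s_{>k}(Y)$. Let $P$ be the orthogonal projector onto $\operatorname{row}(T)+\operatorname{row}(Y_k)$. Then $\|P\|_F^2=\operatorname{rank}(P)\le r+k$. Since $T(I-P)=Y_k(I-P)=0$,

$$
Y-T=(Y-T)P+(Y-Y_k)(I-P).
$$

Taking norms gives

$$
\|Y-T\|_F\le\|Y-T\|_2\|P\|_F+\|Y-Y_k\|_F\le\sqrt{r+k}\,(\|G\|_2+\epsilon)+s_{>k}(Y).
$$

Now use $\|T-B^*\sigma(A^*X)\|_F\le\|Y-T\|_F+\mathcal E_\sigma(r)$, and bound $\|G\|_2$ by Lemma B.1. ∎

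**Discussion.** Only the bound on $\|G\|_2$ is probabilistic, so $Y$, $k$ and $P$ may depend on $G$.

## B Auxiliary Lemma

The following standard estimate is used only for Theorem 3.4. Liu et al. (2025) cite such a bound. For completeness we include the usual net argument (Vershynin, 2018, Section 4.4).

**Lemma B.1.** *Let $G\in\mathbb R^{d\times n}$ have independent $N(0,\nu^2)$ entries, and put $D:=n+d$. Then $\Pr\big(\|G\|_2>6\nu\sqrt D\big)\le e^{-D}$.*

**Proof.** We may assume $\nu>0$. Choose maximal $\frac14$-separated subsets of the unit spheres of $\mathbb R^d$ and $\mathbb R^n$. In each space, the open balls of radius $\frac18$ around the chosen points are disjoint and lie in a ball of radius $\frac98$. So the two sets have at most $9^d$ and $9^n$ points.

By maximality, every unit vector is within $\frac14$ of a chosen point. Hence $\|G\|_2\le\max y^\top Gx+\frac12\|G\|_2$, where the maximum is over the chosen pairs $(y,x)$. Each $y^\top Gx$ is $N(0,\nu^2)$, so it exceeds $3\nu\sqrt D$ with probability at most $e^{-9D/2}$. A union bound gives failure probability at most $9^De^{-9D/2}\le e^{-D}$. ∎
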